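\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\resp}{resp}

\begin{document}

\title{\textsc{Hidden Common Trends and Strong Mixing in Even Transformations of Gaussian Fractional Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $x_t$ be a Gaussian ARFIMA$(0,d,0)$ process, $0<d<1/2$, and let $y_t=g(x_t)+e_t$, where $g$ is even and the errors are i.i.d.\ and independent of $x$. The Hermite rank rule, on which polynomial cointegration rests, gives $y$ short memory for $d<1/4$. We show that this rule does not decide whether $y$ retains the stochastic trend of $x$. If $g$ is a nonconstant even polynomial and the characteristic function of the errors has no zeros, there is $d_*<1/4$ such that, for all $d>d_*$, a sample of $y$ carries nonvanishing information on the normalized sum of $x$, and $y$ is not strongly mixing. For $d<1/6$, the trend is asymptotically independent of the whole path of $y$, and $y$ is $\rho$-mixing, even without errors. The threshold returns to $1/4$ when $g(x)=x^2$ and the errors are Gaussian, with variance growing faster than $\log n$ but more slowly than any power of the sample size $n$. For a fixed error law, the range $1/6\le d\le d_*$ is left open.
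\end{abstract}

\section{Introduction}

Cointegration, as introduced by Engle and Granger (1987), expresses the idea that two series are driven by one stochastic trend. For stationary series with long memory, the partial sum process plays the role of the trend. Linear relations of this kind were studied by Robinson (1994), and were applied to volatility by Christensen and Nielsen (2006). Avarucci and Marinucci (2007) extended the theory to
\begin{equation}
y_t=g(x_t)+e_t, \label{model}
\end{equation}
with $g$ a polynomial and $x_t$ Gaussian with memory parameter $d$. Their analysis rests on the Hermite rank rule of Taqqu (1975), Dobrushin and Major (1979) and Breuer and Major (1983). By this rule, the $k$th Hermite polynomial of $x_t$ has memory $k(d-1/2)+1/2$ when this number is positive, and short memory when it is negative. Avarucci and Marinucci assume positivity for every term of $g$. They single out ranks one and two as the cases of practical interest, and observe that nonlinearity destroys the symmetry between the two sides of (\ref{model}).

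That observation raises a basic question. In a linear relation, either series reveals the common trend. When does $y$ in (\ref{model}) contain any information on the trend of $x$? The difficult case is that of even $g$, for then no transformation of $y$ has rank one. The rule suggests that the answer changes at $d=1/4$. Below that value, every square integrable function of finitely many values of $y$ has summable autocovariances.

The question is related to an older one. Rosenblatt (1961) exhibited the square of a Gaussian sequence with $d>1/4$ as a process that is not strongly mixing. Bai and Taqqu (2016) showed that a transformation with short memory can also fail to be strongly mixing, because a further transformation may restore long memory. Neither argument applies to even functions with $d\le1/4$, and we know of no earlier result in that range. The matter bears on the meaning of $I(0)$ in nonlinear cointegration, where definitions based on dependence rather than covariances are common; see Granger (1995) and Escribano and Mira (2002).

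We take $x_t$ to be Gaussian fractional noise, $g$ to be even, and the errors to be i.i.d.\ and independent of $x$, so that they cannot carry the trend themselves. We prove three results.
\begin{enumerate}
\item The trend survives below $1/4$ (Theorem 1). Suppose that $y_t$ is informative about $x_t^2$, and that $d$ is not too far below $1/4$ in relation to this information. Then the sample remains informative about the trend, and $y$ is not strongly mixing. Moreover, a change in the level of $x$ can be detected from $y$ at the same rate as from $x$.
\item For $d<1/6$ the trend is lost (Theorem 2). It is asymptotically independent of the whole path of $y$, and $y$ is $\rho$-mixing.
\item For $g(x)=x^2$ and Gaussian errors whose variance grows faster than $\log n$, but more slowly than any power of $n$, the threshold is $1/4$ (Theorem 3).
\end{enumerate}
In particular, the square of fractional noise is strongly mixing for small $d$, and it stops being so strictly before its autocovariances stop being summable. We do not locate the transition exactly.

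The main idea for Theorem 1 is to apply one polynomial transformation repeatedly, on longer and longer blocks. Near $d=1/4$, products of distant block statistics supply more information than is lost by aggregation. A similar use of quadratic statistics at a marginal exponent occurs in Giacomin, Lacoin and Toninelli (2010), and related nonrigorous renormalization calculations appear in Nahum and Jacobsen (2025). For Theorem 2 we use the cluster representation of the signs of a Gaussian free field (Edwards and Sokal, 1988; Lupu and Werner, 2016), with a tree bound in the spirit of Aizenman and Newman (1984). The value $1/6$ corresponds to dimension six for such clusters on a lattice; see Werner (2021). The contrast between Theorems 1 and 3 resembles that between reconstruction and robust reconstruction on trees (Janson and Mossel, 2004).

Section 2 develops a Hermite calculus for blocks of arbitrary length. Section 3 contains the main results, and Section 4 discusses them. Two lemmas are proved in the Appendix. We write $\|\cdot\|$ for the $L^2$ norm and $C$ for a finite constant that may change from line to line. Constants may depend on $d$, but never on the block length. Those in Section 2 are uniform over $1/5\le d\le1/4$.

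\section{Nonlinear transformations of long blocks}

Let $\epsilon_t$ be i.i.d.\ standard normal, let $B$ be the lag operator, and for $0<d<1/2$ set
\begin{equation}
x_t=(1-B)^{-d}\epsilon_t=\sum_{j\ge0}a_j\epsilon_{t-j},\qquad
a_j=\frac{\sin\pi d}{\pi}\int_0^1z^{j+d-1}(1-z)^{-d}\,dz. \label{fn}
\end{equation}
The spectral density is $(2\pi)^{-1}|1-e^{i\lambda}|^{-2d}$. The autocovariance at lag $t\ge0$ is $\gamma(t)=G\,\Gamma(t+d)/\Gamma(t+1-d)$, with $G=\Gamma(1-2d)\sin(\pi d)/\pi$. Put $\nu=1-2d$. Then $\gamma>0$, $\gamma(0)\ge1$, and for $t\ge1$
\begin{equation}
\gamma(t)=Gt^{-\nu}+O(t^{-\nu-1}),\qquad |\Delta^k\gamma(t)|\le Ct^{-\nu-k},\quad k=1,2. \label{gamma}
\end{equation}
Write $(1-z)^d=1-\sum_{i\ge1}\vartheta_iz^i$, where $0<\vartheta_i\le Ci^{-1-d}$ and $\sum_i\vartheta_i=1$. By time reversal, the variables $\tilde\epsilon_s=x_s-\sum_i\vartheta_ix_{s+i}$, $s\ge n$, form an orthonormal basis of the closed span of $\{x_t:t\ge n\}$. From (\ref{fn}),
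\begin{equation}
\E[\epsilon_{-j}\tilde\epsilon_s]=\frac{\sin\pi d}{\pi(s+j+d)},\qquad j\ge0,\ s\ge1; \label{hilbert}
\end{equation}
compare Inoue and Kasahara (2006). By Hilbert's inequality, the correlation between a linear function of the past and a linear function of the future is at most $\sin\pi d$.

We next recall some Gaussian calculus; see Janson (1997). Wick products, the multivariate Hermite polynomials, are written $\wick{u_1\cdots u_k}$. A square integrable function $X$ of a Gaussian space $\mathcal H$ has kernels
\[
f_k[u_1,\dots,u_k]=\E[X\,\wick{u_1\cdots u_k}],\qquad \|X\|^2=\sum_{k\ge0}\|f_k\|^2/k!,
\]
where $\|f_k\|$ is the Hilbert--Schmidt norm. In this expectation each $u_i$ may be replaced by its projection on $\mathcal H$. If $X$ is even, its odd kernels vanish.

Let $X_a$ be functions of jointly Gaussian spaces $\mathcal H_a$, and let $\rho_{ab}$ be the norm of the projection $P_{ab}$ from $\mathcal H_b$ to $\mathcal H_a$. Then
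\begin{equation}
\Cov(X_1,X_2)=\sum_{k\ge1}\langle f^1_k,P_{12}^{\otimes k}f^2_k\rangle/k!, \label{mehler}
\end{equation}
and the terms of order at least $k$ contribute at most $\rho_{12}^k\|X_1\|\|X_2\|$ in absolute value. Nelson's hypercontractive inequality gives
\begin{equation}
|\E[X_1X_2]|\le\|X_1\|_{1+\rho_{12}}\|X_2\|_{1+\rho_{12}}. \label{nelson}
\end{equation}

\medskip
\noindent\emph{Diagram formula.} Consider at most four variables $X_a\in L^4$, on spaces of finite dimension. A diagram is a multigraph without loops, with $k_{ab}$ edges between $a$ and $b$ and with degrees $k_a=\sum_bk_{ab}$. Its value is the contraction of the kernels $f^a_{k_a}$ through one copy of $P_{ab}$ for each edge, divided by $\prod_{a<b}k_{ab}!$. The joint cumulant of the $X_a$ is the sum of the values of the connected diagrams. Repeated use of the Cauchy--Schwarz inequality, together with $k_a!\le3^{k_a}\prod_bk_{ab}!$, bounds the value of a diagram by
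\begin{equation}
\prod_a\|X_a\|\prod_{a<b}(3\rho_{ab})^{k_{ab}}; \label{diagram}
\end{equation}
compare Taqqu (1977). The formula holds for polynomials. It extends by approximation in $L^4$ whenever (\ref{diagram}) is summable over the diagrams that can occur.

\medskip
Fix a length $L$. Let $I_i=(iL,(i+1)L]$, and let $\mathcal H_i$ be the span of $\{x_t:t\in I_i\}$. Define $v_i\in\mathcal H_i$ by
\[
\E[v_ix_t]=G^{1/2}L^{-\nu/2},\qquad t\in I_i,
\]
and put $r_k=|k|^{-\nu}$ for $k\ne0$. The next lemma identifies the leading term in a canonical correlation bound of Bai and Taqqu (2017).

\medskip
\noindent\textbf{LEMMA 1} We have $\|v_i\|\le C$ and, for $i\ne j$,
\[
\|P_{ij}\|\le\sin\pi d,\qquad \|P_{ij}-r_{i-j}\,v_i\otimes v_j\|\le Cr_{i-j}/|i-j|.
\]

\noindent\textbf{Proof} Let $\zeta=\sum_t\phi_tx_t\in\mathcal H_i$. For any subinterval $I'$ of $I_i$, Parseval's identity and the Cauchy--Schwarz inequality give
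\[
\Big|\sum_{t\in I'}\phi_t\Big|^2\le C\|\zeta\|^2\int_{-\pi}^{\pi}\min(L^2,\lambda^{-2})|\lambda|^{2d}\,d\lambda\le CL^{\nu}\|\zeta\|^2.
\]
Summation by parts yields, for any sequence $z$ on $I_i$,
\begin{equation}
\Big|\sum_t\phi_tz_t\Big|\le CL^{\nu/2}\|\zeta\|\,\big(\max|z|+L\max|\Delta z|\big). \label{abel}
\end{equation}
A constant $z$ gives $\|v_i\|\le C$. For $k=|i-j|\ge2$, apply (\ref{abel}) in each variable to $\gamma(t-s)-G(kL)^{-\nu}$, and use (\ref{gamma}). This proves the last bound, which is trivial for $k=1$. The bound $\sin\pi d$ follows from (\ref{hilbert}). \hfill$\square$

\medskip
Now let $y$ satisfy (\ref{model}), with $g$ even and with i.i.d.\ errors independent of $x$. A \emph{block statistic} of length $L$ is a square integrable $\xi=F(y_1,\dots,y_L)$. We write $\xi_i$ for the same function evaluated on $I_i$. In a joint moment over disjoint sets of blocks, the errors can be averaged out of each factor separately. What remains is an even function of $x$, to which (\ref{mehler})--(\ref{diagram}) apply. We do this without further comment.

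Define the \emph{response} of $\xi$ by
\[
\resp(\xi)=\tfrac12\E[\xi\,\wick{v_0^2}]=\tfrac12f_2[v_0,v_0].
\]
Adding $\mu G^{1/2}L^{-\nu/2}$ to every $x_t$ in the block multiplies the density by $\exp(\mu v_0-\mu^2\|v_0\|^2/2)$. For $|\mu|\le1$, it therefore changes the mean of $\xi$ by
\begin{equation}
\resp(\xi)\mu^2+O(\|\xi\|\mu^4). \label{shift}
\end{equation}
From (\ref{mehler}) and Lemma 1, for $k\ne0$,
\begin{equation}
\Cov(\xi_0,\xi_k)=2\resp(\xi)^2r_k^2+O\big(\|\xi\|^2r_k^2(|k|^{-1}+r_k^2)\big). \label{cov}
\end{equation}
Finally, let $\hat\xi$ be $\xi$ clipped to $[-M/2,M/2]$. If $\|\xi\|\le C$, then the Markov and H\"older inequalities give
\begin{equation}
\|\xi-\hat\xi\|_{7/4}\le CM^{-1/7},\qquad |\resp(\xi)-\resp(\hat\xi)|\le CM^{-1/7}. \label{clip}
\end{equation}

\section{Nonlinear common trends}

We work under the following condition.

\medskip
\noindent\textsc{Assumption A}

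1) The regressor is given by (\ref{fn}), with $0<d<1/2$.

2) Equation (\ref{model}) holds, with $g$ measurable and even.

3) The errors are i.i.d.\ and independent of $x$. They may be identically zero.

\medskip
Write $S_n=x_1+\dots+x_n$ and $Z_n=S_n/\|S_n\|$, and note that $\|S_n\|\asymp n^{1-\nu/2}$. The sign of $Z_n$ cannot be learned from $y$. We measure the information in the sample, and in a single observation, by
\[
\mathcal V_n=\Var\big(\E[Z_n^2\mid y_1,\dots,y_n]\big),\qquad
\beta=\E\big|\E[x_1^2\mid y_1]-\gamma(0)\big|.
\]
Let $\alpha(n)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(y_t:t\le0)$ and $A'\in\sigma(y_t:t\ge n)$. Let $\rho(n)$ be the maximal correlation between these two $\sigma$-fields. The process is strongly mixing if $\alpha(n)\to0$, and $\rho$-mixing if $\rho(n)\to0$. The second property implies the first.

For $0<b<1$, put $R=\lceil1/b\rceil$ and $M=b^{-14}$. Call a block statistic \emph{$b$-admissible} if
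\[
\E\xi=0,\qquad |\xi|\le M,\qquad \resp(\xi)=b,\qquad \sum_{|k|\le R}|\Cov(\xi_0,\xi_k)|\le1.
\]
The central step is that admissibility passes from one scale to the next.

\medskip
\noindent\textbf{LEMMA 2} There is an absolute constant $b_0>0$ such that, for each $b\le b_0$, some integer $K=K(b)\ge2$ has the following property. Under Assumption A with $1/4-b^2\le d\le1/4$, if a $b$-admissible statistic of length $L$ exists, then so does one of length $KL$.

\noindent\textbf{Proof} See Appendix.

\medskip
\noindent\textbf{Theorem 1} There is an absolute constant $c_*>0$ such that the following statements hold under Assumption A, whenever
\[
\beta>0\quad\text{and}\quad d\ge\tfrac14-c_*\beta^2.
\]
(a) $\liminf_n\mathcal V_n>0$.

\noindent(b) The process $y$ is not strongly mixing.

\noindent(c) Let $\mathbb P_{n,m}$ be the law of $(y_1,\dots,y_n)$ when $x_t$ is replaced by $x_t+m$, and let $m_n\to0$. The total variation distance between $\mathbb P_{n,m_n}$ and $\mathbb P_{n,0}$ tends to one if $n^{1/2-d}|m_n|\to\infty$. It tends to zero if $n^{1/2-d}m_n\to0$, even when $x_1,\dots,x_n$ are also observed.

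\medskip
\noindent\textbf{Proof} We first show that there are $b>0$, $M<\infty$ and $K\ge2$ such that
\begin{equation}
\text{every length $L=K^j$ has a statistic with $\E\xi=0$, $|\xi|\le M$, $\resp(\xi)=b$.} \label{scales}
\end{equation}
Let $\psi(y_1)$ be the sign of $\E[x_1^2\mid y_1]-\gamma(0)$, centred at its mean. As a statistic of length one, it has response $\beta'=G\beta/(2\gamma(0)^2)$.

Suppose $d\le1/4$. Then $\beta\le2\gamma(0)\le3$, so $d\ge1/5$ if $c_*$ is small. Take $b=c_*^{1/2}\beta$ and $\xi=(b/\beta')\psi(y_1)$. We have $|\xi|\le Cc_*^{1/2}$, and (\ref{cov}) gives
\[
\sum_{|k|\le R}|\Cov(\xi_0,\xi_k)|\le Cc_*+4b^2(1+\log R).
\]
For a small absolute $c_*$, therefore, $b\le b_0$ and $\xi$ is $b$-admissible. Lemma 2 gives (\ref{scales}) by induction.

Suppose $d>1/4$. By (\ref{cov}), the statistic $L^{\nu-1}\sum_{t=1}^L\psi(y_t)$ has bounded variance. Its response is $\beta'$, because the projection of $v_0$ on each $x_t$ is $L^{-\nu/2}$ times the corresponding variable for length one. Clipping at a large fixed level, centring and rescaling give (\ref{scales}), by (\ref{clip}).

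(a) Put $h_t=\E[Z_nx_t]$. On the middle third of the sample, (\ref{gamma}) gives $h_t\asymp n^{-\nu/2}$ and $|\Delta h_t|\le Cn^{-1-\nu/2}$. Place a block of length $L$ there, with associated variables $\xi$ and $v$. By (\ref{abel}), the projection of $Z_n$ on the block is $\mu v+u$, where $\mu\asymp(L/n)^{\nu/2}$ and $\|u\|\le C\mu L/n$. Hence
\[
\Cov(\xi,Z_n^2)=f_2[\mu v+u,\mu v+u]=\mu^2\{2b+O(ML/n)\}.
\]
Choose $L=K^j$ with $\eta/K<L/n\le\eta$, where $\eta$ is small and fixed. The covariance is then bounded away from zero, and $\mathcal V_n\ge\Cov(\xi,Z_n^2)^2/M^2$.

(b) By (\ref{cov}), there is a fixed $k\ge2$ such that $\Cov(\xi_0,\xi_k)\ge b^2r_k^2$ for every $L=K^j$. The same covariance is at most $4M^2\alpha((k-1)L)$. Thus $\alpha(n)$ does not tend to zero.

(c) The second assertion follows from the likelihood ratio preceding (\ref{shift}), with $L=n$. For the first, fix a small $\mu_0$. Take the largest $L=K^j$ for which $\mu=|m_n|G^{-1/2}L^{\nu/2}\le\mu_0$. Then $\mu\ge\mu_0/K$ and $L/n\to0$. By (\ref{shift}), the means of $\xi$ under the two laws differ by at least $b\mu_0^2/(2K^2)$. Under either law, (\ref{mehler}) and Lemma 1 give $|\Cov(\xi_0,\xi_k)|\le CM^2r_k$. The average of the $\lfloor n/L\rfloor$ available block statistics thus has vanishing variance, and it separates the two laws. \hfill$\square$

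\medskip
\noindent\textbf{Remark} Let $g$ be a nonconstant even polynomial, and let the characteristic function of $e_1$ have no zeros. If $\beta=0$, then $\E[(x_1^2-\gamma(0))e^{i\theta g(x_1)}]=0$ for all $\theta$, so that $\E[x_1^2\mid g(x_1)]=\gamma(0)$. This is false on the event that $|g(x_1)|$ is large. Hence $\beta>0$ for every $d$. Also, $\beta$ is continuous in $d$, because the normal density multiplied by $x^2-\gamma(0)$ varies continuously in $L^1$. Theorem 1 therefore applies to all $d>d_*$, for some $d_*<1/4$.

\medskip
We turn to small $d$. Define $p$ and $q$ by $1/p=1/3+2d$ and $1/q=1/2+d$. Then $q<p$ exactly when $d<1/6$. In that range, the discrete Hardy--Littlewood--Sobolev inequality gives
\begin{equation}
\Big\|\sum_t\phi_tx_t\Big\|\le C\|\phi\|_{\ell^q},\qquad \big\|\gamma*|\phi|\big\|_{\ell^3}\le C\|\phi\|_{\ell^p}. \label{hls}
\end{equation}
Let $\mathcal A=\sigma(|x_t|:t\in\mathbb Z)$.

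\medskip
\noindent\textbf{LEMMA 3} Let $d<1/6$, and let $u_i=\sum_t\phi^i_tx_t$ with $\|\phi^i\|_{\ell^q}\le1$, for $i=1,\dots,k$. Then
\[
\big\|\E[\wick{u_1\cdots u_k}\mid\mathcal A]\big\|^2\le C_k\min_i\|\phi^i\|_{\ell^p}^{1/2}.
\]
\textbf{Proof} See Appendix.

\medskip
\noindent\textbf{Theorem 2} Let Assumption A hold with $d<1/6$.

\noindent(a) Given $(y_t)_{t\in\mathbb Z}$, the conditional finite-dimensional laws of $S_{\lfloor n\cdot\rfloor}/\|S_n\|$ converge weakly, in probability, to those of standard fractional Brownian motion with index $d+1/2$. Moreover, $\mathcal V_n\to0$.

\noindent(b) The maximal correlation between $\sigma(x_t,e_t:t\le0)$ and $\sigma(y_t:t\ge n)$ tends to zero. In particular, $y$ is $\rho$-mixing and strongly mixing.

\medskip
\noindent\textbf{Proof} (a) The coefficients of each normalized partial sum have bounded $\ell^q$ norm, and $\ell^p$ norm $O(n^{d-1/6})$. Since $x$ and $y$ are independent given $\mathcal A$, Lemma 3 also holds with conditioning on $y$. Every conditional mixed moment therefore differs from the unconditional one by $o(1)$ in $L^2$. The unconditional laws are Gaussian and converge to the stated limit. The method of moments, applied along almost surely convergent subsequences, completes the argument.

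(b) Let $V$ be a function of $(y_t)_{t\ge n}$ with mean zero and variance one. Then $\bar V=\E[V\mid x]$ is a function of $(|x_t|)_{t\ge n}$. Let $u_j$ be the projection of $\epsilon_{-j}$ on the closed span of $\{x_t:t\ge n\}$. We have
\begin{equation}
\big\|\E[V\mid x_t,e_t,\ t\le0]\big\|^2=\sum_{k\ge1}\frac1{k!}\sum_{j_1,\dots,j_k\ge0}\big(\E[\bar V\,\wick{u_{j_1}\cdots u_{j_k}}]\big)^2. \label{past}
\end{equation}
On the $k$th chaos, conditioning on the past acts as the $k$th tensor power of a projection of norm at most $\sin\pi d$. The terms with $k>k_0$ thus contribute at most $(\sin\pi d)^{2k_0}$.

Put $m=n+j$ and $z_s=\mathbf 1\{s\ge n\}/(s+j+d)$. By (\ref{hilbert}), the coefficients of $u_j$ are
\[
\phi=\frac{\sin\pi d}{\pi}\sum_{i\ge1}\vartheta_i(z-B^iz).
\]
We have $\|z-B^iz\|_{\ell^\infty}\le1/m$ and $\|z-B^iz\|_{\ell^1}\le2i/m$. Also, $\|z\|_{\ell^r}\le Cm^{1/r-1}$ for $r>1$. Hence, for $1<r<1/d$,
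\[
\|\phi\|_{\ell^r}\le\frac Cm\sum_{i\ge1}i^{-1-d}\min(i,m)^{1/r}\le Cm^{1/r-1-d}.
\]
Thus $m^{1/2}\phi$ has bounded $\ell^q$ norm, and $\ell^p$ norm $O(m^{d-1/6})$. Put $\kappa=(1/6-d)/2$. By Lemma 3, the $k$th term of (\ref{past}) is at most
\[
C_k\sum_{m_1,\dots,m_k\ge n}\frac{(\max_im_i)^{-\kappa}}{m_1\cdots m_k}\le C_k\Big(\sum_{m\ge n}m^{-1-\kappa/k}\Big)^k=O(n^{-\kappa}).
\]
These bounds are uniform in $V$. Let $n\to\infty$, and then $k_0\to\infty$. \hfill$\square$

\medskip
The last result gives a sense in which the Hermite rank rule is exact.

\medskip
\noindent\textbf{Theorem 3} Let $y_t=x_t^2+\sigma_ne_t$ for $t=1,\dots,n$, with $x$ as in (\ref{fn}) and with $e_t$ i.i.d.\ standard normal and independent of $x$.

\noindent(a) If $d>1/4$ and $\sigma_n=O(n^{2d-1/2})$, then $\liminf_n\mathcal V_n>0$.

\noindent(b) If $d<1/4$ and $\sigma_n^2/\log n\to\infty$, then $\mathcal V_n\to0$. Moreover, the conditional law of $Z_n$ given the sample converges weakly, in probability, to $N(0,1)$.

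\medskip
\noindent\textbf{Proof} Note that $h_t=\E[Z_nx_t]\asymp n^{-\nu/2}$ for $1\le t\le n$. In case (a), $n^{-2d}\sum_ty_t$ has bounded variance. Its covariance with $Z_n^2$ is $2n^{-2d}\sum_th_t^2\asymp1$, which proves the claim.

For (b), we reveal the data gradually, as in stochastic localization (Eldan, 2013). Let $Y_s(\lambda)=\lambda x_s^2+W_s(\lambda)$ for $0\le\lambda\le\sigma_n^{-2}$, where the $W_s$ are independent Brownian motions. At the final time, $Y/\lambda$ has the same joint law with $x$ as the sample has. The posterior density at time $\lambda$ is proportional to
\[
\exp\Big(-\tfrac12x'Qx+\sum_sY_s(\lambda)x_s^2-\tfrac\lambda2\sum_sx_s^4\Big),
\]
where $Q$ is the inverse covariance matrix. Its off-diagonal entries are nonpositive, for every $d$; see Part I of the proof of Lemma 3. The posterior is therefore a ferromagnetic $\varphi^4$ measure.

Write $\langle\cdot\rangle$ for the posterior mean, and $A_{ab}=\langle x_ax_b\rangle$. The inequalities of Griffiths, Lebowitz (1974) and Newman (1975) hold for such measures by Simon and Griffiths (1973). They give $A_{ab}\ge0$ and, for real $z$,
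\begin{equation}
0\le\langle x_ax_bx_s^2\rangle-A_{ab}A_{ss}\le2A_{as}A_{bs},\qquad
\langle e^{zZ_n}\rangle\le e^{z^2\langle Z_n^2\rangle/2}. \label{ferro}
\end{equation}
By It\^o's formula, $dA_{ab}=\sum_s(\langle x_ax_bx_s^2\rangle-A_{ab}A_{ss})\,d\widetilde W_s$, where the innovations $d\widetilde W_s=dY_s-A_{ss}\,d\lambda$ are independent Brownian motions. Initially $A_{ab}=\gamma(a-b)$.

Stop when some $A_{ab}$ reaches $2\gamma(a-b)$. Until then, the quadratic variation of $A_{ab}$ grows at a rate of at most
\[
64\sum_s\gamma(a-s)^2\gamma(s-b)^2\le C\gamma(a-b)^2,
\]
because $2\nu>1$. By the exponential martingale inequality, the probability of stopping is at most $n^2\exp(-\sigma_n^2/C)\to0$. Before stopping, the quadratic variation of $\langle Z_n^2\rangle$ grows at a rate of at most $64\sum_sh_s^4\le Cn^{1-2\nu}\to0$. Hence $\langle Z_n^2\rangle\to1$ in probability at the final time. Its moments are bounded, so $\mathcal V_n\to0$.

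Finally, $\langle e^{zZ_n}\rangle$ is bounded in $L^2$ and has mean $e^{z^2/2}$. By (\ref{ferro}), its excess over this mean tends to zero in probability. It therefore converges to $e^{z^2/2}$ in $L^1$, for every real $z$. \hfill$\square$

\section{Comments and conclusions}

Among polynomials, only the even ones can hide the trend. Let $g$ be a polynomial that is not even, and let the errors be as in the Remark. Changing sign if necessary, take the leading coefficient to be positive. For some large $u$, the set $\{g>u\}$ is a half-line or an asymmetric union of two half-lines. Then $\E[x_1\mathbf 1\{g(x_1)>u\}]\ne0$, and the argument of the Remark shows that $\E[x_1\mid y_1]$ is not zero. Some bounded function of $y_t$ thus has rank one, and its partial sums recover the trend for every $d>0$.

For even $g$, recovery is never complete, even up to a global sign. The cluster representation in the Appendix gives $\E[x_sx_t\mid y_1,\dots,y_n]\ge0$ for $1\le s,t\le n$. If $Z'$ and $Z''$ are the standardized sums over the two halves of the sample, the best predictor of $Z'Z''$ is therefore nonnegative. Their correlation is at most $\sin\pi d$, so the negative part of $Z'Z''$ keeps the mean squared error away from zero.

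Part (c) of Theorem 1 shows what the hidden information achieves. For $d<1/4$, the detection rate $n^{d-1/2}$ is smaller than $n^{-1/4}$. A change of level between these two orders moves the mean of each bounded function of finitely many observations by $o(n^{-1/2})$. It can nevertheless be detected consistently. This is a statement about information rather than a practical procedure: we have not evaluated $c_*$, and the ratio $K$ between successive block lengths is very large.

Several questions remain. We do not know what happens for $1/6\le d\le d_*$, nor whether there is a single transition. We also do not know whether a large fixed error variance can replace the growing one in Theorem 3(b). Finally, Theorems 2 and 3(b) use the sign pattern of the inverse covariance matrix of fractional noise, so general ARFIMA regressors would require another argument.

\section*{Appendix}

\noindent\textbf{Proof of Lemma 2} We may assume $d\ge1/5$, so that all constants are absolute. Let $\xi$ be $b$-admissible, and write $c_k=\Cov(\xi_0,\xi_k)$. Note that $\|\xi\|\le1$ and $r_k^2\le1/|k|$. Fix $\tau\in(0,1)$, to be chosen at the end, and put
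\[
K=\lceil e^{\tau/b^2}\rceil,\qquad \ell=\log K,\qquad N=(R+1)K,\qquad D=\lceil e^{1/b}\rceil,
\]
\[
w_k=r_k\mathbf 1\{D^4\le|k|<K\}\le D^{-2},\qquad W=\sum_kw_k^2.
\]
Here $o(1)$ refers to $b\to0$ with $\tau$ fixed, uniformly in $L$, $\xi$ and $d$. A quantity is \emph{negligible} if it is $O(b^{-C}/D)$. It is then smaller than every power of $b$. Since $0\le\nu-1/2\le2b^2$,
\begin{equation}
K^{1/2-\nu}\ge e^{-2\tau}-o(1),\qquad 2\tau e^{-4\tau}-o(1)\le b^2W\le2\tau+o(1). \label{sizes}
\end{equation}
Define a centred statistic of length $KL$ by
\[
T=K^{-1/2}\sum_{i=0}^{K-1}\xi_i+2bK^{-1/2}\sum_{i,j=0}^{K-1}w_{i-j}(\xi_i\xi_j-c_{i-j}).
\]
We shall show that its response has grown by more than its standard deviation.

\subsubsection*{Part I: the response}

Let $v'$ be the variable $v_0$ for length $KL$. Its projection on $\mathcal H_i$ is $K^{-\nu/2}v_i$, for $0\le i<K$. Therefore $\frac12\E[\xi_i\wick{v'^2}]=K^{-\nu}b$.

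For $|i-j|\ge D^4$, apply the diagram formula to $\xi_i$, $\xi_j$ and $\wick{v'^2}$, taking the span of $v'$ as the third space. The third vertex has exactly two edges, which together supply the factor $K^{-\nu}$. All degrees are even. Hence the only connected diagram with fewer than two edges between $i$ and $j$ is the triangle. Lemma 1 and (\ref{diagram}) give
\[
\tfrac12\E[\xi_i\xi_j\wick{v'^2}]=K^{-\nu}\{4b^2r_{i-j}+O(r_{i-j}^2)\}.
\]
There are $K-|k|$ ordered pairs with $i-j=k$. Moreover, $\sum_kw_kr_k|k|/K\le2$, and $\sum_kw_kr_k^2$ is negligible. By (\ref{sizes}),
\begin{equation}
\frac{\resp(T)}b=K^{1/2-\nu}\{1+8b^2W+o(1)\}\ge1+14\tau-C\tau^2-o(1). \label{gain}
\end{equation}

\subsubsection*{Part II: the variance}

Admissibility and (\ref{cov}) give
\[
s:=\sum_{|k|\le N}|c_k|\le1+4b^2\log(N/R)+C/R\le1+4\tau+o(1).
\]
Define
\[
E_3=\sum w_j|\cum(\xi_0,\xi_j,\xi_k)|,\qquad
E_4=\sum w_jw_{l-k}|\cum(\xi_0,\xi_j,\xi_k,\xi_l)|,
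\]
where the sums run over configurations of diameter at most $N$. Let $T_m$ denote the translates of $T$. Expanding covariances of products into cumulants gives
\begin{equation}
\sum_{|m|\le R}|\Cov(T_0,T_m)|\le s+4bE_3+4b^2(2s^2W+E_4). \label{expand}
\end{equation}
For the two pairings we have used $\sum_jw_jw_{j+h}\le W$, for every $h$. We claim that, up to negligible terms,
\begin{equation}
E_3\le Cb^3\ell^2,\qquad E_4\le Cb^4\ell^3. \label{cums}
\end{equation}

Two summation rules will be used. Over configurations of $m$ distinct points, with one point fixed, a product of factors $r^2$ along a spanning tree sums to at most $C\ell^{m-1}$. By the Cauchy--Schwarz inequality, so does a product of factors $r$ along a multigraph whose edges split into two spanning trees.

\emph{Separated configurations.} Suppose all distances are at least $D$. Then (\ref{diagram}) is geometrically summable. Since all degrees are even, the pairs joined by an odd number of edges form the empty graph, a triangle or a four-cycle. There are three cases.

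1) These pairs form a cycle through all $m$ vertices, where $m=3$ or $4$. By Lemma 1, the cycle alone has value $\{(2b)^m+O(D^{-1})\}\prod r$, with the product taken along the cycle. Additional edges come in pairs, and by (\ref{diagram}) the diagrams containing them contribute $O(D^{-1})\prod r$. Bound each weight $w$ by $r$, and regard it as a further edge. The result is a triangle with one edge doubled, a four-cycle with two opposite edges doubled, or the complete graph on four vertices. Each splits into two spanning trees. This gives the main terms of (\ref{cums}).

2) They form a triangle, and $m=4$. By connectedness, the remaining vertex is attached by a double edge. Bound the weight at that vertex by $D^{-2}$, and sum over its position. The other weight doubles an edge of the triangle. The total is at most $CD^{-2}\ell^3$, which is negligible.

3) They form the empty graph. The diagram then contains a doubled spanning tree. The total is at most $CD^{-2}\ell^{m-1}$, which is negligible.

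\emph{Configurations with close pairs.} Call two indices close if their distance is less than $D$; they may coincide. Indices joined by a nonzero weight are at least $D^4$ apart. Thus there are at most two close pairs, and they are disjoint. By symmetry, suppose that $0$ and $k$ are close.

Treat $\xi_0\xi_k$ as one even function on $\mathcal H_0+\mathcal H_k$, bounded by $M^2$. If $k\ne0$, the bound $\|P_{0k}\|\le\sin\pi d$ shows that each component of a unit vector in this space has norm at most $1/\cos\pi d$. The projection between this space and $\mathcal H_j$ therefore has norm $O(r_j)$. The same reasoning applies to $l$, and to a second close pair.

For $E_3$, the cumulant is $\Cov(\xi_0\xi_k,\xi_j)=O(M^2r_j^2)$. These configurations contribute at most $CM^2D\cdot D^{-2}\ell$.

For $E_4$, suppose first that $j$ and $l$ are not close. Then
\[
\cum(\xi_0,\xi_j,\xi_k,\xi_l)=\cum(\xi_0\xi_k,\xi_j,\xi_l)-c_jc_{l-k}-c_lc_{j-k}.
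\]
By the diagram formula for three vertices, this is bounded by
\[
CM^2\big(r_jr_lr_{j-l}+r_j^2r_l^2+r_j^2r_{j-l}^2+r_l^2r_{j-l}^2\big).
\]
Using $w_j\le r_j\le1$ and $w_{l-k}\le D^{-2}$, we obtain a contribution of at most $CM^2D\cdot D^{-2}\ell^2$. If $j$ and $l$ are also close, the cumulant equals
\[
\Cov(\xi_0\xi_k,\xi_j\xi_l)-c_jc_{l-k}-c_lc_{j-k}=O(M^4r_j^2).
\]
The contribution is then at most $CM^4D^2\cdot D^{-4}\ell$. All three quantities are negligible, and (\ref{cums}) is proved.

Since $b^2\ell=\tau+o(1)$, it follows from (\ref{sizes}), (\ref{expand}) and (\ref{cums}) that
\begin{equation}
\sum_{|m|\le R}|\Cov(T_0,T_m)|\le1+20\tau+C\tau^2+o(1). \label{loss}
\end{equation}

\subsubsection*{Part III: clipping}

Let $\hat T$ be $T$ clipped to $[-M/2,M/2]$. By (\ref{clip}), the response changes by $O(b^2)$. The variance does not increase. Since $1+\sin(\pi/4)<7/4$, (\ref{nelson}) and (\ref{clip}) show that each covariance at a nonzero lag changes by $O(b^2)$. There are $2R=O(1/b)$ such lags. Thus (\ref{gain}) and (\ref{loss}) hold for $\hat T$ as well.

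Now set
\[
\xi'=\frac b{\resp(\hat T)}\,(\hat T-\E\hat T).
\]
This statistic is centred and has response $b$. Its covariance sum is at most
\[
\frac{1+20\tau+C\tau^2+o(1)}{(1+14\tau-C\tau^2-o(1))^2}\le1-8\tau+C\tau^2+o(1).
\]
Choose $\tau$ small, and then $b_0$ small. The last expression is less than one, and $\resp(\hat T)\ge b$, so that $|\xi'|\le M$. Hence $\xi'$ is $b$-admissible. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma 3} It suffices to take the $\phi^i$ supported in a finite interval $\Lambda$ and to condition on $(|x_t|)_{t\in\Lambda}$, with constants independent of $\Lambda$. Martingale convergence then allows $\Lambda\uparrow\mathbb Z$, and (\ref{hls}) removes the restriction on the supports.

\subsubsection*{Part I: clusters}

This part holds for every $0<d<1/2$. Let $\Sigma$ be the covariance matrix on $\Lambda$, and let $Q=\Sigma^{-1}$. The form of the spectral density gives $\Sigma\ge I/2$. Moreover,
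\[
|1-e^{i\lambda}|^{2d}=2^d\Big(1-\sum_{j\ge1}\vartheta_j\cos^j\lambda\Big),
\]
and the last sum is the characteristic function of a symmetric law on $\mathbb Z$. So $2^d\gamma$ is the Green function of a transient random walk. Let $\Pi$ be the substochastic transition matrix of that walk, observed at its visits to $\Lambda$. Then $2^d\Sigma=(I-\Pi)^{-1}$, and therefore
\[
J_{st}:=-Q_{st}\ge0\quad(s\ne t),\qquad Q_{tt}\le2.
\]

Given $x$, declare each pair $\{s,t\}$ open, independently, with probability $1-\exp(-2J_{st}(x_sx_t)^+)$. The joint density of $x$ and the set of open pairs is proportional to
\begin{equation}
e^{-\sum_tQ_{tt}x_t^2/2}\prod_{\text{closed}}e^{-J_{st}|x_sx_t|}\prod_{\text{open}}2\sinh(J_{st}|x_sx_t|)\,\mathbf 1\{x_sx_t>0\}. \label{fk}
\end{equation}
Let $\mathcal G$ be generated by the absolute values and the open pairs. Given $\mathcal G$, the signs are constant on each connected cluster, and are independent and symmetric across clusters. Write $A_a$ for the cluster of $a$. Then $\E[x_ax_t\mid\mathcal G]=|x_ax_t|\mathbf 1\{t\in A_a\}$, and
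\begin{equation}
\begin{split}
\E[|x_ax_t|\mathbf 1\{t\in A_a\}]&=\gamma(a-t),\\
\E[|x_a|\mathbf 1\{t\in A_a\}]&=\E[x_a\operatorname{sgn}x_t]\le\gamma(a-t).
\end{split} \label{twopoint}
\end{equation}

\subsubsection*{Part II: no cluster is heavy}

For $\phi\ge0$, put $u=\sum_t\phi_tx_t$, $h=\Sigma\phi$ and $m(A)=\sum_{t\in A}\phi_t|x_t|$. We prove that
\begin{equation}
\E\sum_{A}m(A)^3\le9\sum_th_t^3, \label{tree}
\end{equation}
where the sum on the left is over clusters.

Fix $a$, and let $u_{\rm out}=\sum_{t\notin A_a}\phi_tx_t$. Independence of the cluster signs gives
\begin{equation}
\E[|x_a|m(A_a)^2]=\Cov(|x_a|,u^2)+\E\big[|x_a|(\E u^2-u_{\rm out}^2)\big]. \label{split}
\end{equation}
The first term equals $h_a^2\{2/(\pi\gamma(0))\}^{1/2}\le h_a^2$.

Condition on $A_a=A$ and on $(x_s)_{s\in A}$, and let $U=\Lambda\setminus A$. By (\ref{fk}), the conditional density of $x_U$ is proportional to
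\[
\exp\Big(-\tfrac12x_U'Q_{UU}x_U-\sum_{t\in U}\kappa_t|x_t|\Big),\qquad \kappa_t=\sum_{s\in A}J_{st}|x_s|.
\]
For a standard normal $N$, we have $e^{-\kappa|x|}=\E\exp(-\kappa^2x^2/(2N^2))$. The conditional law is thus a mixture of centred Gaussian laws with precision matrices $Q_{UU}+\Theta$, where $\Theta=\operatorname{diag}(\theta_t)$. The mixing law is that of independent variables $\theta_t=\kappa_t^2/N_t^2$, reweighted by $\det(Q_{UU}+\Theta)^{-1/2}$.

This weight decreases in every coordinate. By Harris's inequality, an increasing and a decreasing function of independent variables are nonpositively correlated. The mean of $\min(\theta_t,2)$ under the mixing law is therefore at most
\[
\E\min(\kappa_t^2/N^2,2)\le3\kappa_t.
\]
Extend $\Theta$ to $\Lambda$ by setting $\theta_t=\infty$ on $A$, with zero and infinite entries understood as limits. The Woodbury identity and $\Sigma\ge I/2$ give
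\[
\phi'\{\Sigma-(Q+\Theta)^{-1}\}\phi=h'(\Theta^{-1}+\Sigma)^{-1}h\le\sum_t\min(\theta_t,2)\,h_t^2.
\]
Consequently,
\[
\E u^2-\E[u_{\rm out}^2\mid A_a=A,\,x_A]\le2\sum_{t\in A}h_t^2+3\sum_{t\notin A}\kappa_th_t^2.
\]
Multiply by $|x_a|$, take expectations, and apply (\ref{twopoint}). Since $Q\Sigma=I$, we have $\sum_{s\ne t}J_{st}\gamma(a-s)\le2\gamma(a-t)$. Hence (\ref{split}) is at most
\[
h_a^2+8\sum_t\gamma(a-t)h_t^2\le9\sum_t\gamma(a-t)h_t^2.
\]
Multiplying by $\phi_a$ and summing over $a$ proves (\ref{tree}).

\subsubsection*{Part III: conditional Wick products}

Assume that $\delta=\|\phi^1\|_{\ell^p}\le1$ is the smallest of the $\ell^p$ norms. Put
\[
m_i(A)=\sum_{t\in A}\phi^i_t|x_t|,\qquad V_{ij}=\sum_Am_i(A)m_j(A)=\E[u_iu_j\mid\mathcal G].
\]
By Jensen's inequality and (\ref{hls}), the $V_{ij}$ have bounded moments of every order. Let $\omega=\max_A|m_1(A)|$. Applying (\ref{tree}) to $|\phi^1|$, and then (\ref{hls}), gives $\|\omega\|_3\le C\delta$.

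The variable $\E[\wick{u_1\cdots u_k}\mid\mathcal G]$ is the coefficient of $z_1\cdots z_k$ in
\[
\exp\Big\{\sum_A\log\cosh\Big(\sum_iz_im_i(A)\Big)-\frac12\sum_{i,j}z_iz_j\E V_{ij}\Big\}.
\]
It is thus a sum over partitions of $\{1,\dots,k\}$ into sets of even size, with one factor for each set. A pair contributes $V_{ij}-\E V_{ij}$. A larger set $S$ contributes a constant times $\sum_A\prod_{i\in S}m_i(A)$, and the constant is $-2$ when $|S|=4$. All these factors have bounded moments of every order.

Consider the factor $X$ that contains the index $1$. For a set of size at least four,
\[
|X|\le C\omega\prod_{i\in S\setminus\{1\}}V_{ii}^{1/2},
\]
so $\|X\|\le C\delta$. For a pair, we use the fact that $\wick{u_1^4}$ and $\wick{u_1^2u_j^2}$ have mean zero. The expansion above then gives
\begin{align*}
3\Var(V_{11})&=2\E\sum_Am_1(A)^4\le2\E[\omega^2V_{11}]\le C\delta^2,\\
2\Var(V_{1j})+\Cov(V_{11},V_{jj})&=2\E\sum_Am_1(A)^2m_j(A)^2\le C\delta^2.
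\end{align*}
It follows that $\Var(V_{1j})\le C\delta$. In either case $\|X\|\le C\delta^{1/2}$. If $Y$ is the product of the remaining factors, then
\[
\E[X^2Y^2]\le\|X\|\,\|XY^2\|\le C_k\delta^{1/2}.
\]
Summing over the partitions, and conditioning further on the absolute values alone, completes the proof. \hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Aizenman, M. and C. M. Newman (1984). Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.} 36, 107--143.
\item Avarucci, M. and D. Marinucci (2007). Polynomial cointegration between stationary processes with long memory. \emph{J. Time Ser. Anal.} 28, 923--942. Preprint arXiv:math/0607150.
\item Bai, S. and M. S. Taqqu (2016). Short-range dependent processes subordinated to the Gaussian may not be strong mixing. \emph{Statist. Probab. Lett.} 110, 198--200.
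\item Bai, S. and M. S. Taqqu (2017). On the validity of resampling methods under long memory. \emph{Ann. Statist.} 45, 2365--2399.
\item Breuer, P. and P. Major (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.
\item Christensen, B. J. and M. \O. Nielsen (2006). Asymptotic normality of narrow-band least squares in the stationary fractional cointegration model and volatility forecasting. \emph{J. Econometrics} 133, 343--371.
\item Dobrushin, R. L. and P. Major (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52.
\item Edwards, R. G. and A. D. Sokal (1988). Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 2009--2012.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
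\item Engle, R. F. and C. W. J. Granger (1987). Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica} 55, 251--276.
\item Escribano, A. and S. Mira (2002). Nonlinear error correction models. \emph{J. Time Ser. Anal.} 23, 509--522.
\item Giacomin, G., H. Lacoin and F. L. Toninelli (2010). Marginal relevance of disorder for pinning models. \emph{Comm. Pure Appl. Math.} 63, 233--265.
\item Granger, C. W. J. (1995). Modelling nonlinear relationships between extended-memory variables. \emph{Econometrica} 63, 265--279.
\item Inoue, A. and Y. Kasahara (2006). Explicit representation of finite predictor coefficients and its applications. \emph{Ann. Statist.} 34, 973--993.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Janson, S. and E. Mossel (2004). Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.} 32, 2630--2649.
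\item Lebowitz, J. L. (1974). GHS and other inequalities. \emph{Comm. Math. Phys.} 35, 87--92.
\item Lupu, T. and W. Werner (2016). A note on Ising random currents, Ising-FK, loop-soups and the Gaussian free field. \emph{Electron. Commun. Probab.} 21, no.~13.
\item Nahum, A. and J. L. Jacobsen (2025). Bayesian critical points in classical lattice models. Preprint.
\item Newman, C. M. (1975). Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.} 41, 1--9.
\item Robinson, P. M. (1994). Semiparametric analysis of long-memory time series. \emph{Ann. Statist.} 22, 515--539.
\item Rosenblatt, M. (1961). Independence and dependence. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 2, 431--443.
\item Simon, B. and R. B. Griffiths (1973). The $(\varphi^4)_2$ field theory as a classical Ising model. \emph{Comm. Math. Phys.} 33, 145--164.
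\item Taqqu, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31, 287--302.
\item Taqqu, M. S. (1977). Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. \emph{Z. Wahrsch. Verw. Gebiete} 40, 203--238.
\item Werner, W. (2021). On clusters of Brownian loops in $d$ dimensions. In \emph{In and Out of Equilibrium 3}, Birkh\"auser.
\end{list}

\end{document}
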